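\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A Logarithmic Barrier in Transfer Learning for High-dimensional Quantile Regression with Uniformly Close Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhu (2022) showed that source studies improve sparse quantile regression when their coefficients are $\ell_1$-close to the target's. With bounded covariates, this makes the conditional quantiles uniformly close. We determine how much of their guarantee survives when only uniform closeness, at level $\eta=O(1)$, is assumed. Let the target be $s$-sparse with $s\le\sqrt p$, let the covariate laws be unknown, sub-Gaussian and well conditioned, and let the error densities be bounded above, and bounded below near zero. With $n_0$ target and $N\ge n_0\vee Cs\log p$ source observations, the minimax squared $\ell_2$ error has order
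\[
\frac{s\log p}{N}+\min\left\{\frac{s\log p}{n_0},\ \eta^2,\ \eta\sqrt{\frac{\log p}{n_0}}+\frac{\eta^2}{\log\{e+N\eta^2/(s\log p)\}}\right\}.
\]
The lower bound holds even for one exactly linear source if $p\ge N^2$ or $\eta^4\ge s\log p/N$. The last term can make exponentially many source observations necessary for any gain in rate. It disappears when the sources are linear, are on average as large as the target, and share a known sub-Gaussian covariate law. The upper bounds rest on a packing theorem for the directions in which a sub-Gaussian vector has unusually light tails. The estimators attaining them are not computationally efficient.
\end{abstract}

\section{Introduction}

A small study can borrow strength from larger ones only if the studies resemble each other. In high-dimensional regression, resemblance is usually measured by the $\ell_1$ distance between coefficient vectors (Li et al., 2022; Tian and Feng, 2023). What an investigator can judge, however, is often a statement about outcomes: subjects with the same covariates respond in nearly the same way in all studies. We ask what such a statement is worth in quantile regression (QR).

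Consider a target study, indexed by $0$, and $K$ source studies. All observations are independent, and study $k$ has $n_k$ of them, distributed as
\begin{equation}\label{eq:model}
y=Q^{(k)}(x)+\epsilon,\qquad x\sim\mu_k,\qquad \PP(\epsilon\le0\mid x)=\tau .
\end{equation}
Here $x\in\R^p$ and $Q^{(0)}(x)=x^\top\beta$ with $\|\beta\|_0\le s$. Put $N=n_1+\dots+n_K$. We call source $k$ \emph{linear} if $Q^{(k)}(x)=x^\top w^{(k)}$.

For linear sources with $\|\beta-w^{(k)}\|_1\le\eta$ and $N\ge n_0$, Zhang and Zhu (2022) proved that a smoothed two-step estimator has squared error at most of order $s\log p/\sqrt{n_0N}+\eta\sqrt{\log p/n_0}$. Bai et al.\ (2024) extended the theory to shifts in the covariate and error laws. To compare rates, define for $1\le q\le\infty$
\begin{equation}\label{eq:rate}
\Psi(q)=\frac{s\log p}{N}+\min\left\{\frac{s\log p}{n_0},\ \eta^2,\ \eta\sqrt{\frac{\log p}{n_0}}+\frac{\eta^2}{q}\right\}.
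\end{equation}
The lower bounds for $\ell_1$ contrasts in Li et al.\ (2022), Tian and Feng (2023) and He et al.\ (2024) equal $\Psi(\infty)$. So does that of Bai et al.\ (2024) when the densities are bounded below.

Our starting point is Condition 5 of Zhang and Zhu (2022), which bounds the product of $\|x\|_\infty$ and the $\ell_1$ norm of a contrast. By H\"older's inequality, it keeps the quantile functions of all studies uniformly close. We discard the $\ell_1$ bound and retain only this kind of closeness:
\begin{equation}\label{eq:close}
|Q^{(k)}(x)-x^\top\beta|\le\eta\quad\text{for $\mu_k$-almost every $x$},\qquad k=1,\dots,K.
\end{equation}
This assumption has three attractive features:
\begin{enumerate}
\item it follows from $\|\beta-w^{(k)}\|_1\le\eta$ when $\|x\|_\infty\le1$;
\item it is unchanged by linear transformations of the covariates;
\item it holds if the conditional distribution functions of source and target differ by a small multiple of $\eta$ and the densities are bounded below near the quantile.
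\end{enumerate}
It is also much weaker than the $\ell_1$ bound. If $x$ is uniform on the sign vectors with $|\sum_jx_j|\le4\sqrt p$, then \eqref{eq:close} admits a contrast of $\ell_1$ norm $\eta\sqrt p/4$.

Under the density, design and size conditions of Section~\ref{sec:theory}, we obtain three results. Write $q_N=\log\{e+N\eta^2/(s\log p)\}$.

First, no estimator improves on $\Psi(q_N)$. If $p\ge N^2$ or $\eta^4\ge s\log p/N$, this is already true for one linear source with Gaussian errors and the same unknown covariate law as the target.

Second, $\Psi(q_N)$ is attained for any number and sizes of sources, which may be nonlinear and have different covariate laws. The main tool is a packing theorem for well-conditioned sub-Gaussian designs. The vectors $u$ with $\PP(|x^\top u|>1)\le e^{-q}$ can be covered by $p^q$ Euclidean balls of radius $O(q^{-1/2})$, once $q$ exceeds a constant.

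Third, $\Psi(\infty)$ is attained without any $\ell_1$ bound if the sources are linear, share a known covariate law, and satisfy $N\ge Kn_0$. A counterexample shows that this fails for every tail exponent below the sub-Gaussian value $2$.

The closest precedent for the logarithmic term is due to Diakonikolas et al.\ (2026). For a single sample of size $n$ with Gaussian covariates and a fraction $\eta$ of contaminated responses, they found the squared rate $p/n+\eta^2/\log(e+n\eta^2/p)$. We borrow their ideas of testing on the tails of projections and of hiding all but the tails of a signal. Their upper bound uses the fact that every projection has a Gaussian lower tail. That fails for general sub-Gaussian designs: with independent signs, no amount of source data need distinguish $\beta=0$ from $\beta=(\eta,0,\dots,0)^\top$. Our packing theorem shows that such exceptional directions are few enough for the target sample to resolve. Moreover, a Gaussian design admits no nonzero bounded linear contrast, so linear sources require different lower-bound constructions.

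Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_0(s)$ for the $s$-sparse vectors. A set is $r$-separated if its distinct points are at distance at least $r$. Throughout,
\[
r_N=\sqrt{s\log p/N},\qquad \lambda=\sqrt{\log p/n_0}.
\]
Constants, including those in $\lesssim$ and $\asymp$, depend only on $\tau$ and the constants in Conditions~\ref{c:f} and~\ref{c:x}, unless stated otherwise.

\section{Methodology}\label{sec:method}

\subsection{Selection by residual signs}

Take a collection of linear studies with total size $n$. A candidate $g=(g_k)_k$ assigns a coefficient vector to each study. Define
\[
W(g,g')=\frac1n\sum_k\sum_{i=1}^{n_k}\bigl(\I\{y_i^{(k)}\le g_k^\top x_i^{(k)}\}-\tau\bigr)\,\sign\bigl((g_k-g_k')^\top x_i^{(k)}\bigr).
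\]
For a family $\mathcal G$ of candidates, let $\mathrm{Select}(\mathcal G)$ minimize $\sup_{g'\in\mathcal G}W(g,g')$ over $g\in\mathcal G$. This rule is a variant of regression depth (Rousseeuw and Hubert, 1999; Gao, 2020).

\subsection{Two-step transfer of a list}

Under \eqref{eq:close}, the sources may leave $\beta$ ambiguous. We therefore transfer a list of candidates and let the target choose among them. Let $\PP_N$ denote the average over all source observations. The constants $A,q_0$ below come from Theorem~\ref{t:pack}, and $C_0$ comes from \eqref{eq:dev}.

\begin{algo}[Trans-List]
Set $\bar\eta=\eta\vee(4C_0e^{q_0}r_N/f_l)$ and $\bar q=\log\{f_l\bar\eta/(4C_0r_N)\}$. Let $q'$ be the point of $[q_0,\bar q]$ nearest to $\bar\eta/\lambda$.
\begin{enumerate}
\item \textbf{Listing.} Let $\mathcal C$ consist of the $b\in\mathbb B_0(s)$ such that, for every $u\in\mathbb B_0(2s)$,
\begin{equation}\label{eq:tests}
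\begin{aligned}
\PP_N\bigl[(\I\{y\le x^\top b-\bar\eta\}-\tau)\,\I\{x^\top u>3\bar\eta\}\bigr]&\le C_0r_N,\\
\PP_N\bigl[(\tau-\I\{y\le x^\top b+\bar\eta\})\,\I\{x^\top u>3\bar\eta\}\bigr]&\le C_0r_N.
\end{aligned}
\end{equation}
If $\mathcal C$ is empty or unbounded, return $0$. Otherwise let $\mathcal L$ be a maximal $(3A\bar\eta/\sqrt{q'})$-separated subset of $\mathcal C$.
\item \textbf{Selecting.} Return $\hat\beta=\mathrm{Select}(\mathcal L)$, computed on the target data.
\end{enumerate}
\end{algo}

\subsection{Transfer with a known covariate law}

Suppose that the sources are linear and share a known law $\mu$. Their contrasts then lie in the known symmetric convex set
\[
\Delta=\{d\in\R^p:\ |x^\top d|\le\eta\ \ \mu\text{-almost surely}\}.
\]

\begin{algo}
Let $D$ be a maximal $A\sqrt{\eta\lambda}$-separated subset of $\Delta$.
\begin{enumerate}
\item \textbf{Listing.} On the sources, apply Select to $\{(b+d_k)_{k=1}^K: b\in\mathbb B_0(s),\ d_k\in D\}$. Denote the result by $(\hat b+\hat d_k)_k$.
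\item \textbf{Selecting.} Return $\hat\beta=\mathrm{Select}(\{\hat b+2d:d\in D\})$, computed on the target data.
\end{enumerate}
\end{algo}

\section{Theoretical Guarantees}\label{sec:theory}

\begin{condition}\label{c:f}
In every study, the conditional density of $\epsilon$ given $x$ is at most $f_u$ everywhere and at least $f_l>0$ on $[-b_0,b_0]$.
\end{condition}

\begin{condition}\label{c:x}
In every study, $\E xx^\top\succeq\gamma I$ with $\gamma>0$, and $\PP(|u^\top x|\ge vt)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$.
\end{condition}

\begin{condition}\label{c:n}
For a sufficiently large constant $C$, we have $p\ge C$, $1\le s\le\sqrt p$, $N\ge n_0\vee Cs\log p$ and $0<\eta\le b_0$.
\end{condition}

\begin{remark}
Conditions~\ref{c:f} and~\ref{c:x} follow from Conditions 1 and 3 of Zhang and Zhu (2022), since a Lipschitz density is bounded. They allow heteroscedastic errors without moments. We do not need bounded covariates or a condition relating the Hessians of different studies.
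\end{remark}

Let $\mathcal P$ be the class of models \eqref{eq:model} satisfying \eqref{eq:close} and Conditions~\ref{c:f}--\ref{c:x}. Let $\mathcal P_{\rm lin}$ be its subclass with linear sources.

\subsection{Lower bound}

By Gaussian errors we mean unit-variance normal errors, independent of $x$, with $\tau$-quantile zero.

\begin{theorem}\label{t:low}
Assume Condition~\ref{c:n}. Suppose that $v\ge4$, $\gamma\le1/4$, and that Gaussian errors satisfy Condition~\ref{c:f}. There is $c>0$ such that, for all $K$ and $n_1,\dots,n_K$,
\[
\inf_{\hat\beta}\ \sup_{\mathcal P}\ \PP\bigl(\|\hat\beta-\beta\|^2\ge c\,\Psi(q_N)\bigr)\ge\frac12 .
\]
If $p\ge N^2$ or $\eta^4\ge s\log p/N$, the same bound holds over the models in $\mathcal P_{\rm lin}$ with Gaussian errors, $\mu_0=\dots=\mu_K$ and $w^{(1)}=\dots=w^{(K)}$.
\end{theorem}

\begin{remark}\label{r:exp}
Take $\eta\asymp1$ and $\sqrt{n_0\log p}\ll s\log p\lesssim n_0$. With $\ell_1$ contrasts, Zhang and Zhu (2022) reach squared error $\sqrt{\log p/n_0}$ using $N\asymp s^2\log p$ source observations. Under \eqref{eq:close}, any improvement in order over the target-only rate requires $q_N\gg n_0/(s\log p)$. Reaching their rate requires $\log N\gtrsim\sqrt{n_0/\log p}$.
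\end{remark}

\subsection{Estimation error of Trans-List}

The length of the list is controlled by the following result.

\begin{theorem}\label{t:pack}
Let $p\ge3$ and let $x$ satisfy Condition~\ref{c:x}. Define
\[
V(q)=\{u\in\R^p:\ \PP(|x^\top u|>1)\le e^{-q}\}.
\]
There are constants $A$ and $q_0\ge2$, depending only on $v$ and $\gamma$, such that the following holds for all $q\ge q_0$. The set $V(q)$ lies in the centered ball of radius $R=\sqrt{2/\gamma}$, and each of its $Aq^{-1/2}$-separated subsets has at most $p^{q}$ points.
\end{theorem}

\begin{remark}
For independent signs, $V(q)$ contains the unit $\ell_1$ ball and a Euclidean ball of radius $(2q+2)^{-1/2}$. Hence the radius and the exponent have the right order for $C\le q\le\sqrt p$. In that special case, the bound follows from Montgomery-Smith (1990) and the entropy of the $\ell_1$ ball (Sch\"utt, 1984). Giannopoulos et al.\ (2013) covered the related polar $L_q$-centroid bodies of log-concave laws, with an exponent at least proportional to the dimension at this radius. Theorem~\ref{t:pack} assumes neither independence nor log-concavity.

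It is essential that the tail probability $e^{-q}$ does not involve $p$. The sources can only certify tail probabilities that are polynomially small in $N$, and $p$ may be far larger than $N$. An entropy bound for the almost surely bounded functionals alone would not give the next theorem.
\end{remark}

\begin{theorem}\label{t:up}
Assume Condition~\ref{c:n}. For every model in $\mathcal P$, with probability at least $1-2/p$, Algorithm 1 satisfies
\[
\|\hat\beta-\beta\|^2\lesssim r_N^2+\min\{\eta^2,\ \eta\lambda+\eta^2/q_N\}.
\]
A deterministic choice between Algorithm 1 and the target-only estimator $\mathrm{Select}(\mathbb B_0(s))$ has squared error $\lesssim\Psi(q_N)$ with the same probability.
\end{theorem}

Thus $\Psi(q_N)$ is the minimax rate over $\mathcal P$, and over $\mathcal P_{\rm lin}$ in the two ranges of Theorem~\ref{t:low}. In particular, the requirement on $\log N$ in Remark~\ref{r:exp} is sharp in order.

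\subsection{The value of knowing the covariate law}

\begin{theorem}\label{t:known}
Assume Condition~\ref{c:n} and $N\ge Kn_0$. For every law $\mu$ satisfying Condition~\ref{c:x}, there is an estimator, depending on $\mu$, such that
\[
\|\hat\beta-\beta\|^2\lesssim\Psi(\infty)
\]
with probability at least $1-2/p$ for every model in $\mathcal P_{\rm lin}$ with $\mu_1=\dots=\mu_K=\mu$. This order is optimal for independent sign covariates and Gaussian errors.
\end{theorem}

So, once a sub-Gaussian design is known, all uniformly bounded linear contrasts can be handled at the rate for the $\ell_1$ ball. Slightly heavier tails destroy this conclusion.

\begin{proposition}\label{p:alpha}
Fix $\alpha\in(0,2)$ and put $d=\lceil(\eta^2n_0)^{2/(2+\alpha)}\rceil$. There are positive constants $d_\alpha,v_\alpha,c_\alpha$ such that, if $d_\alpha\le d\le s\le p$, some law $\mu$ on $\{-1,1\}^p$ has the following properties.
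\begin{enumerate}
\item[(a)] $\E xx^\top\succeq I/2$, and $\PP(|u^\top x|\ge v_\alpha t)\le2e^{-t^\alpha}$ for all unit $u$ and $t\ge0$.
\item[(b)] Suppose all studies have the known law $\mu$ and Gaussian errors. For every $N$ and every estimator, some model with linear sources satisfying \eqref{eq:close} has
\[
\PP\bigl(\|\hat\beta-\beta\|^2\ge c_\alpha\,\eta^{4/(2+\alpha)}n_0^{-\alpha/(2+\alpha)}\bigr)\ge1/2 .
\]
\end{enumerate}
\end{proposition}

For sub-exponential designs and $\eta\asymp1$, this lower bound is $n_0^{-1/3}$, compared with the term $\sqrt{\log p/n_0}$ in Theorem~\ref{t:known}.

\section{Discussion}\label{sec:disc}

The $\ell_1$ assumption of Zhang and Zhu (2022) does two jobs: it confines the contrasts to a small set, and it tells the statistician which set that is. Under a sub-Gaussian design, uniform closeness of the quantiles does the first job equally well. Learning the set from the sources costs the additional term $\eta^2/q_N$.

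Several questions remain. For linear sources with both $p<N^2$ and $\eta^4<s\log p/N$, our proofs only place the minimax rate between $\Psi(\log(e+r_N^{-2}))$ and $\Psi(q_N)$. We treat the oracle case in which the transferable sources, $s$, $\eta$ and the regularity constants are known. Finally, our estimators use exhaustive search, and the statistical query bounds of Diakonikolas et al.\ (2026) suggest that efficient methods may be unable to match them.

\appendix

\section{Proof of Theorem~\ref{t:pack}}

\begin{lemma}\label{l:local}
Let $p\ge3$ and let $x$ satisfy Condition~\ref{c:x}. There are $c_1,C_1>0$, depending only on $v,\gamma$, with the following property. Let $q\ge1$, and let $T$ be an $r$-separated subset of a ball of radius $2r$ with $\log|T|\ge C_1q\log p$. Then some $u,u'\in T$ satisfy
\[
\PP\bigl(|x^\top(u-u')|>c_1r\sqrt q\bigr)\ge e^{-C_1q}.
\]
\end{lemma}

We first choose a law on $T$ whose covariance is stable under reweighting. We then reweight this law and the law of $x$ with the same random signs, so that their means become correlated. The first step is in the spirit of the entropy arguments of Raghavendra and Tan (2012) and Brand\~ao and Harrow (2013). The second is a discrete form of stochastic localization (Eldan, 2013), and is related to the martingales and Riesz products used for sub-Gaussian systems by Bourgain and Lewko (2015).

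\begin{proof}
\emph{Step 0: reductions.} Translate and scale $T$ so that it is a $1/2$-separated subset of the unit ball. Multiply $x$ by $\sqrt{2/\gamma}$ and by an independent random sign. Then $x$ is symmetric, has covariance $\succeq2I$, and satisfies $\E e^{u^\top x}\le e^{\omega^2\|u\|^2/2}$ for some $\omega=\omega(v,\gamma)\ge1$. Set
\[
\kappa=1/(2\omega^2),\qquad L=32q/\kappa^2,\qquad \vartheta=384\sqrt q/\kappa .
\]
It suffices to find $u,u'\in T$ such that $Z=x^\top(u-u')$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\vartheta Z}\ge e^{2q}.
\end{equation}
Indeed, Cauchy--Schwarz then gives $1\le e^{2q}-e^q\le\PP(\vartheta Z>q)^{1/2}e^{4\omega^2\vartheta^2}$, which is the assertion.

By symmetry, replacing $x$ with $x\,\I\{\|x\|\le R'\}$ does not increase its moment generating function. For large $R'$ the covariance remains $\succeq I$. We may therefore prove \eqref{eq:mgf} for a bounded $x$ with covariance between $I$ and $\omega^2I$. Denote its law by $\mu$.

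\emph{Step 1: a stable law on $T$.} For a law $\nu$ on $T$, let $H(\nu)$ be its Shannon entropy and $\Sigma_\nu$ its covariance. Put
\[
S(\Sigma)=\tr(2\Sigma-\Sigma\log\Sigma).
\]
Since $\tr\Sigma_\nu\le1$, we have $0\le S(\Sigma_\nu)\le2+\log p$. Choose $\nu$ to maximize $H(\nu)-LS(\Sigma_\nu)$, and write $\Sigma=\Sigma_\nu$ and $t=\tr\Sigma$. Comparison with the uniform law gives
\[
H(\nu)\ge\log|T|-L(2+\log p)\ge\tfrac12\log|T|
\]
when $C_1$ is large. If $\pi_*$ is the largest atom of $\nu$, then $H(\nu)\le\log2+(1-\pi_*)\log|T|$, so $1-\pi_*\ge1/4$. For independent $U,U'\sim\nu$, it follows that
\[
1\ge t=\tfrac12\E\|U-U'\|^2\ge\tfrac18(1-\pi_*)\ge\tfrac1{32}.
\]

Let $\nu'$ be a finitely valued random law with $\E\nu'=\nu$, and let $\Sigma'$ be its covariance. We claim that
\begin{equation}\label{eq:stable}
2t-2\,\E\tr(\Sigma^{1/2}\Sigma'^{1/2})\ \le\ S(\Sigma)-\E S(\Sigma')\ \le\ \frac{\E\,\KL(\nu'\|\nu)}{L}.
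\end{equation}
The second inequality follows from maximality and the identity $H(\nu)-\E H(\nu')=\E\,\KL(\nu'\|\nu)$. For the first, note that $\E\Sigma'\preceq\Sigma$, so we may work on the range of $\Sigma$. The scalar inequality
\[
2a-a\log a\le2\sqrt{ab}-a\log b\qquad(a\ge0,\ b>0)
\]
is a form of $\log y\le y-1$. Apply it to each eigenvalue $a$ of $\Sigma'$ and $b$ of $\Sigma$, multiply by the squared inner product of the two eigenvectors, and sum. This gives
\[
S(\Sigma')\le2\tr(\Sigma^{1/2}\Sigma'^{1/2})-\tr(\Sigma'\log\Sigma).
\]
Since $-\log\Sigma\succeq0$, we have $-\E\tr(\Sigma'\log\Sigma)\le-\tr(\Sigma\log\Sigma)=S(\Sigma)-2t$. This proves \eqref{eq:stable}.

\emph{Step 2: two martingales.} Let $e_1,\dots,e_p$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. Matrix entries below refer to this basis. Put $\zeta=\sqrt{qt/(Lp)}$, let $m$ be a large integer, and let $\xi_1,\dots,\xi_{mp}$ be independent random signs. At step $i$, write $j=\lceil i/m\rceil$. Starting from $\nu_0=\nu$ and $\pi_0=\mu$, define
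\begin{align*}
\frac{d\nu_i}{d\nu_{i-1}}(u)&=1+\xi_i\sqrt{\frac{q\sigma_j}{m}}\;e_j^\top(\Sigma_{i-1}^{1/2}+\zeta I)^{-1}(u-a_{i-1}),\\
\frac{d\pi_i}{d\pi_{i-1}}(x)&=1+\xi_i\frac{\kappa}{\sqrt m}\;e_j^\top(x-z_{i-1}).
\end{align*}
Here $(a_i,\Sigma_i)$ and $(z_i,\Gamma_i)$ are the means and covariances of $\nu_i$ and $\pi_i$. Both supports are bounded, so these densities are positive for large $m$. The laws and their means are martingales, and the covariances are matrix supermartingales. The increments of the means are
\begin{equation}\label{eq:incr}
a_i-a_{i-1}=\xi_i\sqrt{\frac{q\sigma_j}{m}}\,(\sqrt{\sigma_j}\,e_j+d_i),\qquad
z_i-z_{i-1}=\xi_i\frac{\kappa}{\sqrt m}\,\Gamma_{i-1}e_j,
\end{equation}
where $d_i=\{\Sigma_{i-1}(\Sigma_{i-1}^{1/2}+\zeta I)^{-1}-\Sigma^{1/2}\}e_j$.

For a martingale of laws, the expected divergence from the initial law is the sum of the expected one-step divergences. A step with density $1+\xi_ih$ has divergence at most the second moment of $h$. Since $\E(\Gamma_{i-1})_{jj}\le\omega^2$, we obtain
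\begin{equation}\label{eq:kl}
\E\,\KL(\nu_{mp}\|\nu)\le qt,\qquad \E\,\KL(\pi_{mk}\|\mu)\le\kappa^2\omega^2k\quad(1\le k\le p).
\end{equation}

\emph{Step 3: the covariate martingale.} The variational formula for relative entropy gives $u^\top z_i\le\KL(\pi_i\|\mu)+\omega^2\|u\|^2/2$ for all $u$. Hence $\|z_i\|^2\le2\omega^2\KL(\pi_i\|\mu)$, and \eqref{eq:kl} gives $\E\|z_{mk}\|^2\le k/2$. For $i\le mk$,
\[
\E(\Gamma_{i-1})_{jj}\ge1-\E(e_j^\top z_{i-1})^2\ge1-\E(e_j^\top z_{mk})^2 .
\]
Therefore, for every $k\le p$,
\[
\sum_{i\le mk}\E\|z_i-z_{i-1}\|^2\le\frac k2,\qquad \frac1m\sum_{i\le mk}\E(\Gamma_{i-1})_{jj}\ge\frac k2 .
\]
Multiply by $\sigma_k-\sigma_{k+1}\ge0$, with $\sigma_{p+1}=0$, and sum over $k$:
\begin{equation}\label{eq:abel}
\sum_i\sigma_j\,\E\|z_i-z_{i-1}\|^2\le\frac t2,\qquad \frac1m\sum_i\sigma_j\,\E(\Gamma_{i-1})_{jj}\ge\frac t2 .
\end{equation}

\emph{Step 4: the remainders $d_i$.} The square root is operator concave and operator monotone. Thus $\E\Sigma_{mp}^{1/2}\preceq\E\Sigma_{i-1}^{1/2}$. Also $\E\Sigma_{i-1}\preceq\Sigma$. Expanding the square gives
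\[
\E\|(\Sigma_{i-1}^{1/2}-\Sigma^{1/2})e_j\|^2\le2\sigma_j-2\sqrt{\sigma_j}\,\E(\Sigma_{mp}^{1/2})_{jj}.
\]
Sum over $i$ and divide by $m$. By \eqref{eq:stable} with $\nu'=\nu_{mp}$ and by \eqref{eq:kl}, the result is at most $qt/L$. Moreover, $\Sigma_{i-1}(\Sigma_{i-1}^{1/2}+\zeta I)^{-1}$ is within $\zeta$ of $\Sigma_{i-1}^{1/2}$ in operator norm. Hence
\begin{equation}\label{eq:rem}
\Bigl(\frac1m\sum_i\E\|d_i\|^2\Bigr)^{1/2}\le\sqrt{qt/L}+\zeta\sqrt p=2\sqrt{qt/L}.
\end{equation}

\emph{Step 5: conclusion.} Use orthogonality of martingale increments, \eqref{eq:incr}, Cauchy--Schwarz, \eqref{eq:abel} and \eqref{eq:rem} to get
\[
\E\,(a_{mp}-a_0)^\top z_{mp}\ \ge\ \frac{\kappa\sqrt q\,t}{2}-\sqrt q\cdot2\sqrt{\frac{qt}{L}}\sqrt{\frac t2}\ =\ \frac{\kappa\sqrt q\,t}{4}\ \ge\ \frac{3q}{\vartheta}.
\]
For each $x$, the variational formula gives
\[
\vartheta\,(a_{mp}-a_0)^\top x\le\KL(\nu_{mp}\|\nu)+\Phi(x),\qquad
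\Phi(x)=\log\int e^{\vartheta(u-a_0)^\top x}\,d\nu(u).
\]
Integrate against $\pi_{mp}$ and take expectations. Since $\E\pi_{mp}=\mu$, we find $3q\le q+\int\Phi\,d\mu$. Two applications of Jensen's inequality now yield
\[
e^{2q}\le\iint\E e^{\vartheta(u-u')^\top x}\,d\nu(u)\,d\nu(u').
\]
Some pair $u,u'$ therefore satisfies \eqref{eq:mgf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pack}]
Condition~\ref{c:x} gives $\E(x^\top u)^4\le16v^4\|u\|^4$. For $u\in V(q)$, Cauchy--Schwarz then yields
\[
\gamma\|u\|^2\le1+4v^2e^{-q/2}\|u\|^2 .
\]
Choose $q_0\ge2$ with $4v^2e^{-q_0/2}\le\gamma/2$. Then $\|u\|\le R$.

Put $C_2=4(R^2\vee c_1^{-2})$, $A=\sqrt{2C_1C_2}$ and $r_0=Aq^{-1/2}$. For $r_0\le r\le2R$, let $q_r=C_2/r^2$. Then $q_r\ge1$, $c_1r\sqrt{q_r}\ge2$ and $C_1q_r\le q/2$. All $u,u'\in V(q)$ satisfy
\[
\PP(|x^\top(u-u')|>2)\le2e^{-q}<e^{-C_1q_r}.
\]
By Lemma~\ref{l:local}, an $r$-separated subset of $V(q)$ inside a ball of radius $2r$ has at most $p^{C_1q_r}$ points.

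Let $M(r)$ be the largest size of an $r$-separated subset of $V(q)$. A maximal $2r$-separated subset is a $2r$-cover, so $M(r)\le M(2r)\,p^{C_1q_r}$. Also $M(r)=1$ for $r>2R$. Iterating from $r_0$ gives $\log M(r_0)\le\sum_{i\ge0}4^{-i}(q/2)\log p\le q\log p$.
\end{proof}

\section{Proofs of the upper bounds}

We use the following standard uniform bound. Consider $n$ independent observations and a class $\mathcal F$ of functions bounded by $1$. Suppose its $L_2$ covering numbers at radius $\delta\in(0,1)$ are at most $M(C/\delta)^{V}$ under every finitely supported law. Then, with probability at least $1-1/p$, all sample averages over $\mathcal F$ are within
\begin{equation}\label{eq:dev}
C'\sqrt{(V+\log M+\log p)/n}
\end{equation}
of their expectations. This follows from symmetrization, Dudley's entropy integral and the bounded differences inequality, none of which needs identical distributions (Vershynin, 2018, Chapter 8).

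Each of our functions is a fixed combination of at most three indicators of affine inequalities. Once the supports of the sparse vectors and the finite offsets are fixed, these indicators form VC classes of dimension $O(s)$, so $V\lesssim s$. There are $p^{O(s)}$ choices of supports. For the functions in \eqref{eq:tests}, the bound \eqref{eq:dev} is therefore at most $C_0r_N$, which defines $C_0$.

\begin{lemma}\label{l:sel}
Consider linear studies satisfying Conditions~\ref{c:f}--\ref{c:x}, with coefficients $w^{(k)}$, total size $n$ and weights $\alpha_k=n_k/n$. Let
\[
\mathcal G=\{(b+d_k)_k:\ b\in\mathbb B_0(s'),\ (d_k)_k\in\mathcal D\},
\]
where $s'\ge0$ and $\mathcal D$ is a fixed finite set. With probability at least $1-1/p$, the estimator $\hat g=\mathrm{Select}(\mathcal G)$ satisfies, for every $g^*\in\mathcal G$,
\[
\sum_k\alpha_k\bigl(\|\hat g_k-w^{(k)}\|\wedge1\bigr)\lesssim\sum_k\alpha_k\|g_k^*-w^{(k)}\|+\sqrt{\frac{(s'+1)\log p+\log|\mathcal D|}{n}} .
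\]
\end{lemma}

\begin{proof}
Let $\overline W(g,g')=\E W(g,g')$. By \eqref{eq:dev}, $E_n=\sup|W-\overline W|$ is at most a constant times the square root above. Let $F_k(\cdot\mid x)$ be the conditional distribution function of $y$ in study $k$, and put
\[
J(g)=\sum_k\alpha_k\,\E|F_k(x^\top g_k\mid x)-\tau|.
\]
Then $|\overline W(g^*,g')|\le J(g^*)$ for all $g'$. Monotonicity of $F_k$ gives
\[
\overline W(g,g^*)+\overline W(g^*,g)=\sum_k\alpha_k\,\E|F_k(x^\top g_k\mid x)-F_k(x^\top g_k^*\mid x)|\ge J(g)-J(g^*).
\]
By the definition of $\hat g$,
\[
J(\hat g)\le\overline W(\hat g,g^*)+2J(g^*)\le\sup_{g'}W(g^*,g')+E_n+2J(g^*)\le3J(g^*)+2E_n .
\]
The upper density bound gives $J(g^*)\lesssim\sum_k\alpha_k\|g^*_k-w^{(k)}\|$. The Paley--Zygmund inequality gives $\PP\{(x^\top u)^2\ge\gamma\|u\|^2/2\}\ge\gamma^2/(64v^4)$. Together with the lower density bound, this yields
\[
J(g)\ge f_l\sum_k\alpha_k\,\E\bigl(|x^\top(g_k-w^{(k)})|\wedge b_0\bigr)\gtrsim\sum_k\alpha_k\bigl(\|g_k-w^{(k)}\|\wedge1\bigr).\qedhere
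\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Condition~\ref{c:n} ensures $\bar\eta\le b_0$. By definition, $\bar q\ge q_0$ and $\bar q\asymp q_N$. Work on the event that all averages in \eqref{eq:tests} are within $C_0r_N$ of their expectations. By \eqref{eq:close}, those expectations are nonpositive at $b=\beta$. Hence $\beta\in\mathcal C$.

The mixture $\bar\mu=\sum_{k\ge1}(n_k/N)\mu_k$ satisfies Condition~\ref{c:x}. Let $b\in\mathcal C$. If $x^\top(b-\beta)>3\bar\eta$, then $x^\top b-\bar\eta\ge Q^{(k)}(x)+\bar\eta$. The first test, with $u=b-\beta$, therefore implies
\[
f_l\bar\eta\;\bar\mu\{x^\top(b-\beta)>3\bar\eta\}\le2C_0r_N .
\]
The second test, with $u=\beta-b$, bounds the other tail in the same way. With $V(\cdot)$ defined by $\bar\mu$, we conclude that
\[
\mathcal C\subseteq\beta+3\bar\eta V(\bar q)\subseteq\beta+3\bar\eta V(q').
\]
By Theorem~\ref{t:pack}, $|\mathcal L|\le p^{q'}$, and all points of $\mathcal L$ are within $3R\bar\eta\lesssim1$ of $\beta$. By maximality, some point of $\mathcal L$ is within $3A\bar\eta/\sqrt{q'}$ of $\beta$.

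The list is independent of the target data. Lemma~\ref{l:sel} with $s'=0$ thus gives
\[
\|\hat\beta-\beta\|^2\lesssim\min\{\bar\eta^2,\ \bar\eta^2/q'+q'\lambda^2\}.
\]
If $\bar\eta>\eta$, this is $\lesssim r_N^2$. If $\bar\eta=\eta<q_0\lambda$, it is $\lesssim\eta^2\lesssim\eta\lambda$. In the remaining case $q'=(\eta/\lambda)\wedge\bar q$, and the second entry is $\lesssim\eta\lambda+\eta^2/\bar q$. This proves the first assertion.

By Lemma~\ref{l:sel}, the target-only estimator has squared error $\lesssim s\lambda^2$ whenever $s\lambda^2$ is below a small constant. In that case, use the estimator with the smaller bound. Otherwise $\eta^2\le b_0^2\lesssim s\lambda^2$, and Algorithm 1 already attains $\Psi(q_N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:known}]
Put $\rho=\sqrt{\eta\lambda}$. If $\eta<q_0\lambda$, or if $\rho+r_N$ exceeds a small constant, then $\Psi(q_N)\lesssim\Psi(\infty)$ and Theorem~\ref{t:up} applies. Assume that neither holds, and use Algorithm 2.

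Since $\Delta\subseteq\eta V(\eta/\lambda)$, Theorem~\ref{t:pack} shows that $\Delta$ has radius at most $R\eta$ and that $\log|D|\le(\eta/\lambda)\log p=n_0\rho^2$. The set $D$ is an $A\rho$-cover of $\Delta$. Write $w^{(k)}=\beta+d_k^*$ with $d_k^*\in\Delta$, and let $h_k=\hat b+\hat d_k-w^{(k)}$. Lemma~\ref{l:sel} and $Kn_0\le N$ give
\[
\sum_k\alpha_k(\|h_k\|\wedge1)\lesssim\rho+r_N .
\]
The left side is then below $1$, so some $\|h_k\|<1$. Since $\|h_k-h_l\|\le4R\eta$ for all $k,l$, every $\|h_k\|$ is bounded by a constant, and the truncation can be removed. Consequently
\[
\Bigl\|\hat b-\beta+\sum_k\alpha_k(\hat d_k-d_k^*)\Bigr\|\lesssim\rho+r_N .
\]
The sum belongs to $2\Delta$ by symmetry and convexity. Hence some $\hat b+2d$ with $d\in D$ is within $C(\rho+r_N)$ of $\beta$.

Applying Lemma~\ref{l:sel} to the target gives $\|\hat\beta-\beta\|\wedge1\lesssim\rho+r_N$, and the truncation is inactive because $\rho+r_N$ is small. Combining with the target-only estimator as before yields $\Psi(\infty)$. Optimality follows from Construction 1 below.
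\end{proof}

\section{Proofs of the lower bounds}

All errors in this section are Gaussian. We use Fano's inequality in the following form. Suppose that $\mathcal U$ is $r$-separated, $|\mathcal U|\ge16$, and each $P_u$ is a model, or a mixture of models, with $\beta=u$. If some law $P_*$ satisfies $\KL(P_u\|P_*)\le\frac14\log|\mathcal U|$ for all $u$, then every estimator has error at least $r/2$ with probability at least $1/2$ under one of these models.

\begin{proof}[Proof of Theorem~\ref{t:low}]
Let $p_1=\lfloor p/2\rfloor$, $p_2=p-p_1$ and $1\le l\le s$. A random $l$-subset of the first $p_1$ coordinates meets a fixed one in more than $l/2$ points with probability at most $2^l(l/p_1)^{l/2}\le p^{-l/5}$. Greedy selection therefore gives an $r$-separated set $\mathcal U_l(r)$ of at least $p^{l/5}$ vectors, each having $l$ nonzero entries equal to $r/\sqrt l$ among these coordinates. It suffices to bound divergences by $(l\log p)/20$. Below, $c$ is a sufficiently small constant and $\mu_*$ is the uniform law on $\{-1,1\}^p$. In Constructions 1--3, $P_*$ has covariate law $\mu_*$ and $y=\epsilon$ in every study.

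\emph{Construction 1: the familiar terms.} This follows Li et al.\ (2022). Use the design $\mu_*$. Taking $\beta=w^{(k)}=u\in\mathcal U_s(r)$ gives divergence at most $Nr^2$, so $r^2=cr_N^2$ is admissible.

Next take $w^{(k)}=0$ and $\beta=u\in\mathcal U_l(r)$, where
\[
l=s\wedge\lceil\eta/\lambda\rceil,\qquad r^2=c\min\{\eta^2/l,\ l\lambda^2\}.
\]
Then $\|u\|_1\le\eta$, the divergence is $n_0r^2/2$, and $r^2\asymp\min\{s\lambda^2,\eta^2,\eta\lambda\}$. Together these give the lower bound $\Psi(\infty)$. It remains to obtain $\min\{s\lambda^2,\eta^2/q_N\}$.

\emph{Construction 2: a trimmed design.} Put $q_1=\log(e+r_N^{-2})$ and $r^2=c\min\{s\lambda^2,\eta^2/q_1\}$. For $u\in\mathcal U_s(r)$, take $\beta=u$ and $w^{(k)}=0$. Let every study have covariate law $\mu_*$ conditioned on $|x^\top u|\le\eta$. Then \eqref{eq:close} holds. By Hoeffding's inequality, the removed mass satisfies
\[
\pi\le2e^{-\eta^2/(2r^2)}\le2e^{1-1/(2c)}\,r_N^2 .
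\]
For a unit vector $a$, the conditioned law has $\E(a^\top x)^2\ge1-\sqrt{3\pi}\ge1/2$ and
\[
\PP(|a^\top x|\ge t)\le1\wedge4e^{-t^2/2}\le2e^{-t^2/4}.
\]
Thus Condition~\ref{c:x} holds. The divergence is at most
\[
(N+n_0)\log\frac1{1-\pi}+n_0r^2\le4N\pi+n_0r^2\le\frac{s\log p}{20}.
\]
This proves the lower bound $\Psi(q_1)$ for linear sources. If $\eta^4\ge r_N^2$, then $q_N\ge q_1/2$, which settles that case of the theorem.

\emph{Construction 3: nonlinear sources.} Now put $r^2=c\min\{s\lambda^2,\eta^2/q_N\}$ and $\psi(t)=\sign(t)(|t|-\eta/2)_+$. Use the design $\mu_*$, and take $\beta=u\in\mathcal U_s(r)$ and $Q^{(k)}(x)=\psi(x^\top u)$. This adapts the construction of Diakonikolas et al.\ (2026). Condition \eqref{eq:close} holds, and integrating Hoeffding's bound gives
\begin{equation}\label{eq:soft}
\E\psi(x^\top u)^2\le4r^2e^{-\eta^2/(8r^2)}\le4c\,\eta^2e^{-q_N}\le4c\,r_N^2 .
\end{equation}
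The divergence is at most $2cNr_N^2+n_0r^2/2\le3cs\log p$. This proves the assertion for $\mathcal P$.

\emph{Construction 4: making the source linear when $p\ge N^2$.} We hide the nonlinear function of Construction 3 in one unknown direction of the remaining covariates. Laws that are non-Gaussian in a single hidden direction were used for other purposes by Diakonikolas et al.\ (2017).

Keep $r$ and $\psi$, and regard $u$ as a vector in $\R^{p_1}$. Let $z$ be uniform on $\{-1,1\}^{p_1}$, $G$ standard normal in $\R^{p_2}$, and $U$ uniform on $[-1,1]$, all independent. For a unit vector $\theta\in\R^{p_2}$, set
\[
h(z)=\frac2\eta\,\psi(u^\top z),\qquad Y=U+h(z),\qquad g=(I-\theta\theta^\top)G+Y\theta,\qquad x=(z,g).
\]
Use this covariate law in all studies, with $\beta=(u,0)$ and $w^{(k)}=(0,\eta\theta/2)$. Then
\[
|x^\top(\beta-w^{(k)})|=|u^\top z-\psi(u^\top z)-\eta U/2|\le\eta .
\]

To check Condition~\ref{c:x}, write $x=x^\circ+h(z)(0,\theta)$. The vector $x^\circ$ has covariance $\succeq I/3$ and sub-Gaussian variance proxy $1$. Also $|h(z)|\le2|u^\top z|/\eta$, and $2r/\eta\le1/20$ for small $c$. For a unit vector $a$, it follows that $\{\E(a^\top x)^2\}^{1/2}\ge3^{-1/2}-1/20>1/2$ and $\PP(|a^\top x|\ge2t)\le1\wedge4e^{-t^2/2}\le2e^{-t^2/4}$.

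Let $P_u$ be the mixture of these models over one uniformly distributed $\theta$, common to all observations. Under $P_*$, let $z$ be uniform, let $y=\epsilon$ in the target and $y=\eta U/2+\epsilon$ in the sources, and let $g$ be standard normal and independent of $(z,y)$. We bound $\KL(P_u\|P_*)$ by the chain rule.

Under $P_u$, a source response equals $\psi(u^\top z)+\eta U/2+\epsilon$. The law of the pairs $(z_i,y_i)$ therefore does not depend on $\theta$. By convexity and \eqref{eq:soft}, these pairs contribute at most $3cs\log p$.

Condition on all these pairs. Then $\theta$ is still uniform. Given $\theta$, the $g_i$ are independent, with densities $\ell_i(\theta^\top g)$ relative to the standard normal law. Here $\ell_i$ is the conditional density of $Y_i$ divided by the standard normal density.

The conditional density of $Y_i$ is supported on $[h(z_i)-1,h(z_i)+1]$. It equals $1/2$ there for a target observation. For a source observation, Bayes' formula bounds it by $\frac12\exp(\eta|\xi_i|+\eta^2/2)$, where $\xi_i=\epsilon_i-\E\epsilon_i$. Let $\chi_i$ be the variance of $\ell_i$ under the standard normal law. Then
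\[
\chi_i\le\sup\ell_i\le C\exp\{\eta|\xi_i|+h(z_i)^2\},\qquad\text{and so}\qquad\E\chi_i^2\le C .
\]
For a standard normal vector $G'$ and unit vectors $\theta,\theta'$, the Hermite expansion of $\ell_i$ gives
\[
\E_{G'}\,\ell_i(\theta^\top G')\ell_i(\theta'^\top G')\le1+|\theta^\top\theta'|\,\chi_i .
\]
Let $\theta'$ be an independent copy of $\theta$, so that $\E e^{a\theta^\top\theta'}\le e^{a^2/(2p_2)}$ for real $a$. A divergence is at most the logarithm of the second moment of the likelihood ratio. The conditional divergence of $(g_i)_i$ is therefore at most
\[
\log\E_{\theta,\theta'}\exp\Bigl(|\theta^\top\theta'|\sum_i\chi_i\Bigr)\le\log2+\frac{(\sum_i\chi_i)^2}{2p_2}.
\]
There are at most $2N$ observations and $p\ge N^2$, so the expectation of this bound is at most a constant. Thus $\KL(P_u\|P_*)\le3cs\log p+C\le(s\log p)/20$ for large $p$. This completes the proof.
\end{proof}

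\begin{proof}[Proof of Proposition~\ref{p:alpha}]
Let $M=\lceil\exp(d^{\alpha/2})\rceil$, and draw $z_1,\dots,z_M$ independently and uniformly from $\{-1,1\}^d$. A $k\times d$ random sign matrix has operator norm at most $C(\sqrt d+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $t^2=d+2k\log(eM/k)$ and a union bound over subsets of rows. For large $d$, some realization satisfies
\[
\frac1M\sum_iz_iz_i^\top\succeq\frac I2,\qquad \sum_{i\in\mathcal I}(a^\top z_i)^2\le C\Bigl(d+|\mathcal I|\log\frac{eM}{|\mathcal I|}\Bigr)
\]
for all nonempty $\mathcal I$ and unit $a$. The first inequality follows from Hoeffding's inequality applied entrywise, since $M$ grows faster than any power of $d$.

Fix this realization. Let the first $d$ coordinates of $x$ be a uniformly chosen $z_i$ times a random sign, and let the others be independent signs. Then $\E xx^\top\succeq I/2$.

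For a unit $a\in\R^d$, let $k$ count the indices with $|a^\top z_i|>t$. If $t\ge\sqrt d$, then $k=0$. If $t<\sqrt d$ and $k\le d$, then $k/M\le d\exp(-d^{\alpha/2})\le e^{-t^\alpha/2}$. If $k>d$, the display gives $k/M\le e^{2-t^2/C}$. Together with Hoeffding's inequality for the other coordinates, these bounds prove (a).

For $u$ uniform on $\{\pm d^{-1/2}\}^d$,
\[
\PP\bigl(\max_i|z_i^\top u|>2d^{\alpha/4}\bigr)\le2M\exp(-2d^{\alpha/2})\le1/2 .
\]
A Hamming ball of radius $d/4$ has mass at most $e^{-d/8}$. Greedy selection thus gives a $1$-separated set of at least $e^{d/8}/2$ unit vectors $u$ with $|x^\top u|\le2d^{\alpha/4}$ almost surely.

Take $w^{(k)}=0$ and $\beta=ru$, where $r^2=c\min\{\eta^2d^{-\alpha/2},d/n_0\}$. Then \eqref{eq:close} holds, and the source data do not depend on $u$. By (a), the divergence from the pure-noise model is at most $C_\alpha n_0r^2$. Fano's inequality applies for small $c=c(\alpha)$. The choice of $d$ makes $r^2$ of order $\eta^{4/(2+\alpha)}n_0^{-\alpha/(2+\alpha)}$, which proves (b).
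\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Bai, R., Zhang, Y., Yang, H., and Zhu, Z. (2024). Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933.
\item Bourgain, J. and Lewko, M. (2015). Sidonicity and variants of Kaczmarz's problem. arXiv:1504.05290.
\item Brand\~ao, F. G. S. L. and Harrow, A. W. (2013). Quantum de Finetti theorems under local measurements with applications. \emph{Proceedings of STOC}.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of FOCS}.
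\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23, 532--569.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.
\item Giannopoulos, A., Stavrakakis, P., Tsolomitis, A., and Vritsiou, B.-H. (2013). Geometry of the $L_q$-centroid bodies of an isotropic log-concave measure. arXiv:1306.0246.
\item He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.
\item Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society, Series B} 84, 149--173.
\item Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society} 109, 517--522.
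\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proceedings of SODA}.
\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{Journal of the American Statistical Association} 94, 388--402.
\item Sch\"utt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{Journal of Approximation Theory} 40, 121--128.
\item Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{Journal of the American Statistical Association} 118, 2684--2697.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zhang, Y. and Zhu, Z. (2022). Transfer learning for high-dimensional quantile regression via convolution smoothing. arXiv:2212.00428.
\end{list}

\end{document}
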